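# How Small Is Sufficiently Small?

Claude

*Autonomous unpublished manuscript*

## Sharp Tuning Constants for Indirect Rank-Minimization

**Abstract**

Goodrich (2009) finds the number $r$ of inputs behind $n$ observed variables by maximizing an index of eigenvalue dispersion. His main theorem states that this works when a tuning constant $c$ is sufficiently small, but gives no value of $c$. This paper determines the required order of $c$ for every $r\ge2$ below the Ledermann bound $L(n)$. Let arbitrary bounded loadings be perturbed at random on a scale $\sigma\le n^{-C}$. With high probability, the two versions of the algorithm are exact for all $c$ up to constant multiples of
$$\frac{\ln(\lceil L(n)\rceil/r)}{\ln(1/\sigma)}\qquad\text{and}\qquad\frac1{r\ln(1/\sigma)},$$
and neither order can be improved for any such $n$ and $r$. The proof rests on a quantitative form of the generic identification theorem of factor analysis. Without perturbation, $c<n^{-Cn}/\tau$ suffices for covariance matrices with $\tau$-bit entries, and exponential decay in $n$ is unavoidable.

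## 1 Introduction

A researcher who reports that her data have four inputs rather than three will be asked whether the answer is an artifact of how she tuned her software. If she used the indirect rank-minimization algorithm (IRMA) of Goodrich (2009), the available theory gives her no reply. Theorem 8 of that paper promises a minimum-rank solution for some sufficiently small $c$, but the critical value is an unspecified function of the population. The paper's conclusion lists the choice of $c$ as partially unresolved.

Our main result, Theorem 4, gives an explicit range of $c$. It holds with high probability around every bounded loading matrix, needs no incoherence condition, and covers every $r<L(n)$. Theorem 6 shows that the range is optimal up to an absolute constant. The two criteria used by the IRMA turn out to behave differently. One requires $c$ to shrink like $1/r$. The other requires polynomially small $c$ only near the Ledermann bound, which is also where the failures in Goodrich's simulations occur. Theorems 5 and 7 treat populations with no randomness at all.

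Section 2 reviews earlier work. Section 3 sets out the model and strengthens the identification theorem. Section 4 derives the values of $c$ that suffice, and Section 5 describes populations where larger values fail. Proofs are deferred to the Technical Appendix.

## 2 Doesn't the Rank-Minimization Literature Already Answer This?

The IRMA minimizes a sum of $c$th powers of normalized eigenvalues, so it is a relative of $\ell_p$ and Schatten-$p$ minimization. Fung and Mangasarian (2011) show that $\ell_p$ minimization over a polytope finds a sparsest point when $p$ is small, and Wang, Yue and Peng (2015) give a data-dependent threshold for linear systems. In these polyhedral problems there are finitely many candidate minimizers, which is not so on the curved boundary that the IRMA searches. Guarantees for matrices, such as those of Yue and So (2012), use null space or restricted isometry conditions. These fail here because a diagonal matrix can have rank one (see Zhao, Rantzer and Qiu 2019).

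The best understood surrogate for our problem is the trace. It succeeds when the factor space has coherence below $1/2$ (Saunderson et al. 2012). For a uniformly random factor space, the recent proofs of the ellipsoid fitting conjecture place its threshold at $n-r\sim2\sqrt n$ (Misiakiewicz and Wen 2026; de la Cerda et al. 2026; Koehler and Sohn 2026). The Ledermann bound lies further out, at $n-r\sim\sqrt{2n}$, and Theorem 4 covers the intervening range where the trace fails. The trace can be minimized efficiently, however, whereas our results concern global optima and say nothing about running time.

Several of our tools are borrowed. Random perturbation of an arbitrary instance is the smoothed analysis of Spielman and Teng (2004). Deriving exact penalties from error bounds is standard (Luo, Pang and Ralph 1996). Our use of matrices with zero diagonal is a quantitative form of the tangent space reasoning behind generic uniqueness theorems such as those of Bekker and ten Berge (1997) and Connelly (2005). Bounding volumes by algebraic degrees follows Yomdin (1983) and Bürgisser, Cucker and Lotz (2008). Other debts are noted where they arise.

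## 3 The Population Model

Throughout, $n\ge4$, $\|\cdot\|$ is the Euclidean or operator norm, and $\lambda_j$ is the $j$th largest eigenvalue. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences.

The covariance matrix $\Sigma$ is positive definite, and each of its rows has a nonzero off-diagonal entry. A diagonal proposal $\widetilde\Theta$ is *admissible* if $0\preceq\widetilde\Theta\preceq\Sigma$. We write $\mathcal T$ for the set of admissible proposals and $X=\Sigma-\widetilde\Theta$ for the reduced covariance matrix. A *minimum-rank solution* minimizes the rank of $X$ over $\mathcal T$.

The IRMA does not depend on the units of measurement, so we omit Goodrich's diagonal scale matrix and write the model as
$$\Sigma=M+\Theta,\qquad M=\Lambda\Upsilon\Lambda',$$
where $\Lambda$ is $n\times r$, $\Upsilon$ is a correlation matrix, and $\Theta$ is diagonal.

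For $0<\sigma\le1/2$, call the model *$\sigma$-diffuse* if the entries of $\Lambda$ are independent, lie in $[-1,1]$ and have densities at most $1/\sigma$, while $\Upsilon\succeq\sigma I$ and $\sigma I\preceq\Theta\preceq I$ are fixed. For example, $\Lambda$ may be uniform on any cube of side $\sigma$ in $[-1,1]^{n\times r}$, however degenerate its center. Normal loadings with variance $n^{-2}$ also qualify, with $\sigma=1/n$, after a truncation that has exponentially small probability of binding.

Let $L(n)=(2n+1-\sqrt{8n+1})/2$. For $1\le r<L(n)$ put
$$d=n-r,\qquad g=\lceil L(n)\rceil-r,\qquad J=\lceil g/8\rceil .$$
Then $d_0=d-g$ is the largest integer with $\binom{d_0+1}2\le n$. It follows that $d^2>n$, that $r+g\ge n/2$, and that $n/g\le C$ whenever $r\le n/2$.

Bekker and ten Berge (1997) prove that $\Theta$ is almost surely the only minimum-rank solution. We need to know how far other proposals are from having rank $r$. Write $E=\Theta-\widetilde\Theta$, so that $X=M+E$, and let $\rho_j(E)$ be the $j$th largest of the numbers $|E_{ii}|$.

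**Theorem 1.** *Consider a $\sigma$-diffuse model with $1\le r<L(n)$. Let $0<\alpha\le1/2$ and $K=n/(\sigma\alpha)$. With probability at least $1-\alpha$, all of the following hold.*

*(a) $\lambda_{r+j}(X)\ge K^{-Cn/g}\rho_j(E)^2$ for all $\widetilde\Theta\in\mathcal T$ and $1\le j\le J$.*

*(b) $\lambda_1(X)\cdots\lambda_r(X)\ge K^{-Cr}$ for all $\widetilde\Theta\in\mathcal T$.*

*(c) Every row of $\Lambda$ has norm at least $K^{-C}$, and any $r+\lfloor d/2\rfloor$ rows form a matrix with least singular value at least $K^{-C}$.*

Letting $\alpha\to0$ recovers almost sure uniqueness of the minimum-rank solution.

## 4 Tuning the Indirect Rank-Minimization Algorithm

### 4.1 The Two Scale-Invariant Criteria

The IRMA uses the eigenvalues $x_1\ge\dots\ge x_n$ of one of the matrices
$$N_\pi(X)=\operatorname{diag}(X)^{-1/2}X\operatorname{diag}(X)^{-1/2},\qquad N_\delta(X)=\frac{n\,\Sigma^{-1/2}X\Sigma^{-1/2}}{\operatorname{tr}(\Sigma^{-1}X)}.$$
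These eigenvalues are Goodrich's $\boldsymbol\pi$ and $\boldsymbol\delta/\bar\delta$, and they sum to $n$. For $0<c<1$ the algorithm maximizes the generalized entropy
$$D_c=\frac{n-F_c}{nc(1-c)},\qquad F_c=\sum_{j=1}^nx_j^c,$$
so it minimizes $F_c$. The limit $D_1$ is the Theil index.

Call $c$ *exact* if every maximizer of $D_c$ over $\mathcal T$ is a minimum-rank solution. For the two criteria, let $c_\pi$ and $c_\delta$ be the largest numbers in $[0,1]$ below which every positive $c$ is exact.

**Lemma 2.** *Let $\kappa\ge n$. Suppose the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and every row has an off-diagonal entry of modulus at least $1/\kappa$. Put $B=\kappa^C$.*

*(a) For either criterion, $\lambda_j(X)/B\le x_j\le B\lambda_j(X)$, and $x_j$ is $B$-Lipschitz on $\mathcal T$.*

*(b) For the criterion $\pi$, if $\Theta_1\preceq\Theta_2$ are distinct admissible proposals, then $x(\Theta_2)$ majorizes $x(\Theta_1)$ and differs from it.*

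Goodrich obtains the marginal version of (b) by differentiating eigenvalues.

### 4.2 From Error Bounds to Exactness

Goodrich's argument for his Theorem 8 compares infinite quantities at $c=0$ and then assumes that the maximizer is continuous in $c$. The difficult proposals are those with tiny positive eigenvalues, and the next lemma handles them.

**Lemma 3.** *Let $k$ be the minimum rank, and let $\rho$ be the distance from $\widetilde\Theta$ to the set of minimum-rank solutions. Let $B\ge n$, $A\ge0$ and $a\ge1$. Suppose each $x_j$ is $B$-Lipschitz, $x_k\ge1/B$ at every minimum-rank solution, and*
$$x_1\cdots x_{k+1}\ge e^{-A}\min(1,\rho)^a\quad\text{on }\mathcal T.$$
*Then every positive $c<1/(A+(8a+2k)\ln B)$ is exact.*

The two functions $x_1\cdots x_{k+1}$ and $\rho$ are continuous and semialgebraic on the compact set $\mathcal T$ and have the same zeros. The Łojasiewicz inequality (Bochnak, Coste and Roy 1998, Corollary 2.6.7) says that a power of one such function is bounded by a multiple of the other. Hence Lemma 3 completes the proof of Goodrich's theorem, although it does not yet supply a value of $c$.

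### 4.3 Explicit Tuning Constants

**Theorem 4.** *Consider a $\sigma$-diffuse model with $1\le r<L(n)$, and let $0<\alpha\le1/2$. With probability at least $1-\alpha$,*
$$c_\pi\ge\frac{\ln(\lceil L(n)\rceil/r)}{C\ln(n/(\sigma\alpha))},\qquad c_\delta\ge\frac1{Cr\ln(n/(\sigma\alpha))},$$
*and $\Theta$ is the unique maximizer of $D_c$ for every positive $c$ below the relevant bound.*

Suppose that $\sigma$ and $\alpha$ are fixed negative powers of $n$. For the criterion $\pi$, a constant $c$ then suffices when $r\le\sqrt n$, and $c$ of order $1/\ln n$ suffices when $r\le0.99n$. For both criteria, $c$ of order $1/(n\ln n)$ suffices all the way to the Ledermann bound.

The next result needs neither randomness nor identification. By scale invariance it applies to rational matrices after clearing denominators.

**Theorem 5.** *If $\Sigma$ has integer entries of modulus at most $2^\tau$, where $\tau\ge1$, then $\min(c_\pi,c_\delta)\ge n^{-Cn}/\tau$.*

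## 5 Populations Where the Algorithm Fails

Both bounds in Theorem 4 have the right order for every $n$ and every $r\ge2$. The case $r=1$ is different, since every $c$ is then exact (Goodrich 2009, Corollary 7).

**Theorem 6.** *Let $2\le r<L(n)$ and $\sigma\le n^{-C}$.*

*(a) There is a $\sigma$-diffuse model in which, almost surely, no $c$ with $8/(r\ln(1/\sigma))\le c\le1$ is exact for the criterion $\delta$.*

*(b) There is a $\sigma$-diffuse model in which, almost surely, $c_\pi\le C\ln(\lceil L(n)\rceil/r)/\ln(1/\sigma)$.*

These bounds match Theorem 4 with $\alpha=\sigma$. Part (a) with $r=2$ also shows that Goodrich's Theorem 10, which asserts that $c=1$ suffices as $n/r\to\infty$, needs a further hypothesis for the criterion $\delta$.

Without randomness, no polynomial bound is possible.

**Theorem 7.** *For infinitely many $n$ and every $\tau\ge Cn\ln n$, some $\Sigma$ with integer entries of modulus at most $2^\tau$ has a unique minimum-rank solution and satisfies $\max(c_\pi,c_\delta)\le2^{-n/40}/\tau$.*

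## 6 Conclusion

The tuning constant of the IRMA may have to be exponentially small in $n$. Below the Ledermann bound, a slight random perturbation of the loadings removes this possibility, and Theorems 4 and 6 give the correct order of $c$. The guarantee for the criterion $\pi$ exceeds the best possible guarantee for $\delta$ by a factor that can be of order $n$, which is a reason to prefer $\pi$.

We have not optimized the absolute constants, and the exponents in Theorems 5 and 7 differ by a factor of order $\ln n$. All of the results are about the population. The best choice of $c$ in a finite sample remains open.

## Technical Appendix

We write $e_k(X)$ for the $k$th elementary symmetric function of the eigenvalues, and $\Lambda_S$ for the rows of $\Lambda$ indexed by $S$. We often use $y^c\ge1+c\ln y$, and $n^c\le1+2c\ln n$ when $c\ln n\le1$. In a diffuse model, $\|\Lambda\|\le n$, $\|\Upsilon\|\le n$, and admissible proposals have $\|E\|\le n^2$.

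### Two lemmas on approximate null vectors

In this subsection the model is $\sigma$-diffuse, $K$ is as in Theorem 1, and $E$ is any diagonal matrix with
$$X=M+E\succeq0,\qquad\|E\|_F<n^3.\tag{1}$$
Call a subspace *$\eta$-null* if $\|Xu\|\le\eta$ and $\|\Lambda'u\|\le\eta$ for all its unit vectors $u$. Lemma 8 says that such a subspace forces most entries of $E$ to be small. Lemma 9 says that without such a subspace, $X$ is unlikely to have many small eigenvalues.

**Lemma 8.** *Suppose any $r+q$ rows of $\Lambda$ have least singular value at least $\beta$, where $0\le q\le d$ and $0<\beta\le1$.*

*(a) If $|E_{ii}|\le\rho$ on a set $S$ of $r+q$ indices, then $E\succeq-(n\rho/\beta^2)I$.*

*(b) If $\lambda_{r+j}(X)\le\eta$ for some $1\le j\le d$, and there is an $\eta$-null subspace $U$ of dimension $q+1$, then $\rho_j(E)\le(K/\beta)^C\eta$.*

*Proof.* (a) For $i\notin S$ there is a vector $u$ supported on $S\cup\{i\}$ with $\Lambda'u=0$, $u_i=1$ and $\|u_S\|^2\le n/\beta^2$. Then $0\le u'Xu=u'Eu\le E_{ii}+n\rho/\beta^2$.

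(b) Let $H$ denote quantities of the form $(K/\beta)^C$. By (1) we may assume $\eta\le1/H$ for any prescribed such $H$.

Let $w_i$ be the maximum of $|u_i|$ over unit vectors in $U$. Let $S$ index the $r+q$ largest $w_i$, and put $w=\min_Sw_i$. The kernel of $\Lambda_S'$ has dimension $q$, so some unit $u\in U$ has $u_S$ orthogonal to it. Since $\|u_{S^c}\|\le\sqrt n\,w$,
$$\beta(1-\sqrt n\,w)\le\|\Lambda_S'u_S\|\le\eta+n^{3/2}w.$$
Thus $w\ge1/H$. Unit vectors in $U$ satisfy $\|Eu\|\le(1+n^2)\eta$, so $|E_{ii}|\le H\eta$ on $S$. Part (a) then gives $E\succeq-H\eta I$.

Suppose $\rho_j(E)$ exceeds both of these bounds. Then the $j$ entries of largest modulus are positive and lie outside $S$. Let $Z$ have the corresponding coordinate vectors as columns, so that
$$X+H\eta I\succeq\sigma\Lambda\Lambda'+\rho_j(E)ZZ'.$$
The matrix $[\Lambda,Z]$ has least singular value at least $1/H$. Indeed, if $y=\Lambda a+Zb$, the rows in $S$ give $\|a\|\le\|y\|/\beta$, and then $\|b\|\le\|y\|+n\|a\|$. Comparing $(r+j)$th eigenvalues gives $\min(\sigma,\rho_j(E))\le H\eta$. As $\eta$ is small, the minimum is $\rho_j(E)$. □

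**Lemma 9.** *Fix $\eta,\rho\in(0,1]$, a possibly empty set $\mathcal I$ of indices, a Borel set $\mathcal G$ of loading matrices, and integers $0\le q<p\le n$ and*
$$1\le m\le\min\Big\{n,\ \tbinom{p+1}2-\tbinom{q+1}2-n\Big\}.$$
*Put $k=n-p$. Call $E$ eligible if (1) holds and $|E_{ii}|>\rho$ for all $i\in\mathcal I$. Suppose that no $\eta$-null subspace of dimension $q+1$ exists whenever $\Lambda\in\mathcal G$, $E$ is eligible and $\lambda_{k+1}(X)\le\eta$. Then*
$$\Pr\big(\Lambda\in\mathcal G\text{ and some eligible }E\text{ has }\lambda_{k+1}(X)<\rho\eta K^{-14n/m}\big)\le\rho K^{-2n}.$$

*Proof.* Put $t=\rho\eta K^{-12n/m}$. We choose $E$ as an algebraic function of $\Lambda$ and show that the bounded matrix $G=t(X+tI)^{-1}$ must then vary rapidly. A bounded function of limited degree can do so only on a small set.

*Step 1: choosing $E$.* For $X\succ0$, expanding the symmetric functions gives
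$$\lambda_{k+1}e_k\le(k+1)e_{k+1},\qquad e_{k+1}\le e_k\sum_{j>k}\lambda_j$$
(compare Deshpande et al. 2006). So $e_{k+1}/e_k$ is within a factor $n$ of $\lambda_{k+1}$.

Let $\mathcal O$ be the open set of pairs $(\Lambda,E)$ with $E$ eligible, $X\succ0$ and $ne_{k+1}<te_k$. On $\mathcal O$ we have $\lambda_{k+1}\le t$. Conversely, on the event in the lemma some eligible $E$ has $\lambda_{k+1}<t/n^2$. Adding a small multiple of $I$ to it shows that the fiber of $\mathcal O$ over $\Lambda$ is nonempty.

The polynomial
$$P(\Lambda,E)=\det X\cdot(te_k-ne_{k+1})\,(n^6-\|E\|_F^2)\prod_{i\in\mathcal I}(E_{ii}^2-\rho^2)$$
has degree at most $7n$. Each fiber is bounded, and $P$ is positive on it and zero on its boundary. Hence, on a nonempty fiber, $P-\sum_iv_iE_{ii}$ has an interior maximum for all sufficiently small $v\in\mathbb R^n$, and there $\nabla_EP=v$.

By the theorems of Sard and Fubini, almost every $v$ has the following property: for almost every $\Lambda$, the Hessian $\nabla_E^2P$ is invertible at all solutions of $\nabla_EP=v$. Take a sequence of such $v$ tending to zero. By Fatou's lemma it suffices, for each fixed $v$, to bound the probability that $\Lambda\in\mathcal G$ lies under a point of
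$$\mathcal Z=\{(\Lambda,E)\in\mathcal O:\nabla_EP=v,\ \det\nabla_E^2P\ne0\}.$$
On $\mathcal Z$, both $E$ and $G$ are locally smooth functions of $\Lambda$.

*Step 2: the derivative of $G$ is large.* Fix a point of $\mathcal Z$ with $\Lambda\in\mathcal G$. Let $V$ be spanned by eigenvectors for the $p$ smallest eigenvalues of $X$. By hypothesis, the quadratic form $\|\Lambda'u\|^2$ on $V$ has at most $q$ eigenvalues that are at most $\eta^2$. Let $V_0$ be spanned by its $q$ lowest eigenvectors.

Consider the symmetric matrices $Y$ that have columns in $V$, zero compression to $V_0$, and zero diagonal. They form a space of dimension at least $m$. In the eigenbasis of the form, the rows outside $V_0$ carry at least half of $\|Y\|_F^2$, so $\|Y\Lambda\|_F\ge\eta\|Y\|_F/2$.

Put $W=G^{-1}YG^{-1}$. Since $G^{-1}$ preserves $V$ and has norm at most 2 there, $\|W\|_F\le4\|Y\|_F$. We have $\mathrm dG=-G\,\mathrm dX\,G/t$, and $\langle Y,\mathrm dE\rangle=0$ because $Y$ has zero diagonal. Therefore
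$$\langle W,\mathrm dG\rangle=-\frac1t\langle Y,\mathrm dX\rangle=-\frac2t\langle Y\Lambda\Upsilon,\mathrm d\Lambda\rangle .$$
It follows that the Jacobian of $\Lambda\mapsto G$ has $m$ singular values of at least $\sigma\eta/(4t)$. It has at most $n^{4m}$ minors of order $m$. By the Cauchy–Binet formula, one of them has modulus at least $\mu=(\sigma\eta/(4n^2t))^m$.

*Step 3: counting.* Fix such a minor, which selects $m$ entries of $\Lambda$ and $m$ entries of $G$, and condition on the other entries of $\Lambda$. Consider the points of this slice of $\mathcal Z$ where the minor is nonzero and the selected entries of $G$ take prescribed values. After clearing the denominator $\det(X+tI)$, these are nonsingular solutions of $n+m$ polynomial equations of degree at most $7n$ in $n+m$ unknowns. By Bézout's theorem there are at most $(7n)^{2n}$ of them.

The entries of $G$ lie in $[-1,1]$. By the area formula, the part of the slice where the minor has modulus at least $\mu$ projects to a set of volume at most $2^m(7n)^{2n}/\mu$ in the selected entries of $\Lambda$. Those entries have joint density at most $\sigma^{-m}$. Summing over minors bounds the probability by
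$$(7n)^{2n}\Big(\frac{8n^6t}{\sigma^2\eta}\Big)^m\le K^{4n}K^{6m}\rho^mK^{-12n}\le\rho K^{-2n}.\qquad\square$$

### Quantitative identification (Theorem 1)

*Proof of (c).* For $q\in\{0,\lfloor d/2\rfloor\}$, let $\mathcal G_q$ be the event that any $r+q$ rows of $\Lambda$ have least singular value at least $\beta_q=K^{-Cd/(q+1)}$.

If this fails for some set of rows, one column of that submatrix lies within $\sqrt r\beta_q$ of the span of the others. Condition on the others, and choose a matrix with $q+1$ orthonormal rows that annihilates them. It sends the remaining column to a vector of norm at most $\sqrt r\beta_q$. By Cauchy–Binet it has a maximal minor of modulus at least $n^{-(q+1)/2}$, so this has probability at most $(2n\beta_q/\sigma)^{q+1}$. There are at most $n^{d+1}$ choices of rows and column, so $\Pr(\mathcal G_q)\ge1-\alpha/10$.

Also, $\min_i|\Lambda_{i1}|\ge K^{-3}$ with probability at least $1-\alpha/10$. This proves (c), which implies $\lambda_r(M)\ge K^{-C}$.

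*Proof of (a).* Fix a set $\mathcal I$ of $j$ indices, where $1\le j\le J$, and fix $\rho\in\{1,\frac12,\frac14,\dots\}$. Take $p=d-j+1$ and $m=\lceil g/2\rceil$.

If $d\le4\sqrt n$, take $q=0$. Since $\binom{d_0+2}2>n$, we have $\binom{p+1}2-n\ge p-d_0=g-j+1\ge m$. If $d>4\sqrt n$, take $q=\lfloor d/2\rfloor$. Since $p\ge7d/8$, we have $\binom{p+1}2-\binom{q+1}2\ge d^2/4\ge n+m$. In both cases $\beta_q\ge K^{-Cn/g}$, where the first case uses $d\le16n/g$.

Let $H\le K^{Cn/g}$ be the factor in Lemma 8(b), and put $\eta=\rho/H$. Every eligible $E$ has $\rho_j(E)>H\eta$, so Lemma 8(b) verifies the hypothesis of Lemma 9 on $\mathcal G_q$. Summing over $\mathcal I$ and $\rho$, we discard an event of probability at most $2^{n+1}K^{-2n}$. On what remains, $\rho_j(E)>\rho$ implies $\lambda_{r+j}(X)\ge\rho^2K^{-Cn/g}$. If an admissible proposal has $\rho_j(E)>0$, the largest usable $\rho$ is at least $\rho_j(E)/(2n^2)$, which proves (a).

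*Proof of (b).* First let $r\le n/2$, so that $n/g\le C$. If $\|E\|\le\lambda_r(M)/2$, Weyl's inequality gives $\lambda_r(X)\ge K^{-C}$. Otherwise (a) gives $\lambda_r(X)\ge\lambda_{r+1}(X)\ge K^{-C}$.

Now let $r>n/2$. We apply Lemma 9 twice, with $\mathcal I$ empty and $\rho=1$.

First take $p=d+1$, $q=0$ and $m=d$ on $\mathcal G_0$. Put $\eta=\sigma\beta_0^2/(4H)$, where $H$ is the factor in Lemma 8(b) for $\beta_0$. If $\lambda_r(X)\le\eta$, Weyl's inequality gives $\rho_1(E)\ge\sigma\beta_0^2-\eta>H\eta$, so there is no $\eta$-null line. Since $n/d<d$, Lemma 9 yields $\lambda_r(X)\ge K^{-Cd}$.

Next put $l=\lceil2n/d\rceil$. If $l\le r$, take $p=d+l$, $q=d$ and $m=n$ on $\mathcal G_{\lfloor d/2\rfloor}$, with $\eta=\beta_{\lfloor d/2\rfloor}/2$. Every subspace of dimension $d+1$ meets the range of $\Lambda$ nontrivially, so none is $\eta$-null. Lemma 9 yields $\lambda_{r-l+1}(X)\ge K^{-C}$.

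Whether or not $l\le r$, at most $l$ of the first $r$ eigenvalues are below $K^{-C}$, and each is at least $K^{-Cd}$. Since $dl\le3n\le6r$, part (b) follows. The discarded events have total probability at most $3\alpha/10+(2^{n+1}+2)K^{-2n}\le\alpha$. □

### Normalized eigenvalues (Lemma 2)

*Proof.* (a) On $\mathcal T$ we have $X_{ii}X_{jj}\ge\Sigma_{ij}^2$ for $i\ne j$. Hence $\kappa^{-3}\le X_{ii}\le\kappa$ and $n\kappa^{-4}\le\operatorname{tr}(\Sigma^{-1}X)\le n$. Each normalized matrix therefore equals $ZXZ$ for a symmetric $Z$ with $\|Z\|,\|Z^{-1}\|\le\kappa^C$. Its derivative is also bounded by $\kappa^C$ on the convex set $\mathcal T$. The minimax principle and Weyl's inequality give the two claims.

(b) Let $X_1\succeq X_2$ be the two reduced matrices. Let $Z$ be diagonal with independent random signs of means $w_i=((X_2)_{ii}/(X_1)_{ii})^{1/2}$. Then $N_\pi(X_1)=\mathbb E[ZN_\pi(X_2)Z]$. Sums of leading eigenvalues are convex, which gives the majorization. Some $w_i$ is below 1, and row $i$ has a nonzero off-diagonal entry, so the two Frobenius norms differ. □

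### Error bounds imply exactness (Lemma 3)

*Proof.* Let $\rho>0$, and use stars for values at a nearest minimum-rank solution. We show that $F_c>F_c^*$. If $\rho\ge B^{-8}$, then
$$F_c\ge k+1-c(A+8a\ln B)>k+2ck\ln B\ge kn^c\ge F_c^*.$$

If $\rho<B^{-8}$, then $x_j\ge x_j^*(1-B^2\rho)$ for $j\le k$. Since $F_c^*\le n\le B$, the first $k$ terms of $F_c$ sum to at least $F_c^*-B^3\rho$. Moreover $x_{k+1}\ge e^{-A}B^{-k}\rho^a$, so $x_{k+1}^c\ge\rho^{1/2}/e>B^3\rho$. □

### Tuning constants in diffuse models (Theorem 4)

*Proof.* Work on the event of Theorem 1, where $\Theta$ is the unique minimum-rank solution. Stars denote values at $\Theta$. The off-diagonal part of row $i$ of $\Sigma$ is $\Lambda_{\{i\}}\Upsilon\Lambda_{\{i\}^c}'$, which has norm at least $K^{-C}$ by Theorem 1(c). So Lemma 2 applies with $\kappa=K^C$.

We can therefore fix $B=K^C$ large enough that Lemma 2 holds, $B\ge n/\beta_{\lfloor d/2\rfloor}^2$, and
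$$x_r^*\ge1/B,\qquad x_1\cdots x_r\ge B^{-r},\qquad x_{r+j}\ge B^{-n/g}\rho_j(E)^2\quad(1\le j\le J).\tag{2}$$
Since $n/g\le Cr$, Lemma 3 applies with $a=2$ and $A=Cr\ln K$. This gives the bound on $c_\delta$.

For the criterion $\pi$, let $c\le\ln(1+g/r)/(C_0\ln K)$, where $C_0$ is a large absolute constant. Then $c\le g/(4n)$. For $r>n/2$ this follows from $\ln(1+g/r)\le2g/n$. For $r\le n/2$ it follows from $\ln(1+g/r)\le\ln K$ and $n/g\le C$. Let $\widetilde\Theta\ne\Theta$ be admissible and put $\rho=\rho_J(E)$.

*Case 1: $\rho\ge B^{-10}$.* By (2), $x_1\cdots x_{r+J}\ge B^{-22n}$. Since $r+J\ge n/16$, the inequality of arithmetic and geometric means gives $F_c\ge(r+J)B^{-352c}$. On the other hand, $F_c^*\le rB^c$. For large $C_0$,
$$\ln(1+J/r)\ge\tfrac18\ln(1+g/r)>353c\ln B,$$
so $F_c>F_c^*$.

*Case 2: $\rho<B^{-10}$.* Let $\Theta^\circ$ be the entrywise minimum of $\Theta$ and $\widetilde\Theta$, which is admissible. At least $n-J+1\ge r+\lfloor d/2\rfloor$ indices satisfy $|E_{ii}|\le\rho$. Lemma 8(a) therefore gives $\|\widetilde\Theta-\Theta^\circ\|\le B\rho$. If $\rho=0$, then $\widetilde\Theta\preceq\Theta$, and Lemma 2(b) and strict concavity give $F_c>F_c^*$.

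If $\rho>0$, let $f(y)=\min(y^c,By)$. This function is concave and $B$-Lipschitz, and it agrees with $y^c$ at every $x_j^*$. By both parts of Lemma 2,
$$\sum_jf(x_j)\ge\sum_jf(x_j(\Theta^\circ))-nB^3\rho\ge F_c^*-B^4\rho.$$
The matrix $X$ is within $\rho$ of a matrix of rank at most $r+J-1$, so $f(x_{r+J})\le B^2\rho$. By (2), $x_{r+J}^c\ge B^{-1/4}\rho^{1/2}$. Consequently
$$F_c\ge\sum_jf(x_j)+x_{r+J}^c-f(x_{r+J})\ge F_c^*+B^{-1/4}\rho^{1/2}-2B^4\rho>F_c^*.\qquad\square$$

### Tuning constants for integer matrices (Theorem 5)

*Proof.* We use Theorem 1 of Jeronimo, Perrucci and Tsigaridas (2013). Consider a compact connected subset of $\mathbb R^n$ defined by $m$ weak polynomial inequalities, and a polynomial objective. Suppose all these polynomials have degree at most an even number $b$ and integer coefficients bounded by $H\ge2n+2m$. Then the minimum of the objective is either zero or of modulus at least $(2^{4-n/2}Hb^n)^{-n2^nb^n}$.

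The convex set $\mathcal T$ is defined by $\widetilde\Theta_{ii}\ge0$ and $e_j(X)\ge0$ for $1\le i,j\le n$. Let $k$ and $\rho$ be as in Lemma 3. Given a proposal with $\rho>0$, take the least integer $s\ge0$ with $2^{-s}<\rho$, so that $2^{-s}\ge\min(1,\rho)/2$.

Intersect $\mathcal T$ with a closed dyadic cube of side $2^{-s}$ that contains the proposal. The intersection contains no minimum-rank solution, so $e_{k+1}$ is positive on it. The cited bound, with $\ln H\le C(n\tau+n\ln n+s)$, gives
$$2^n\lambda_1(X)\cdots\lambda_{k+1}(X)\ge e_{k+1}(X)\ge2^{-(\tau+s)n^{Cn}}.$$
The same bound for $e_k$ on all of $\mathcal T$, together with $\|X\|\le n2^\tau$, gives $\lambda_k(X)\ge2^{-\tau n^{Cn}}$.

Since $\det\Sigma\ge1$, Lemma 2 applies with $\kappa=(n2^\tau)^n$. Thus Lemma 3 applies with $a\le n^{Cn}$ and with both $A$ and $\ln B$ at most $\tau n^{Cn}$. □

### Sharpness in diffuse models (Theorem 6)

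In each construction $\Upsilon=I$, $\Theta=I$, and $\Lambda$ is uniform on a cube of side $\sigma$ in $[-1,1]^{n\times r}$ containing a specified $\Lambda_0$. Thus $\|\Lambda-\Lambda_0\|\le n\sigma$. Almost surely $\Theta$ is the only minimum-rank solution, so it suffices to find an admissible proposal with greater dispersion. We use $\sigma\le n^{-C}$ throughout.

*Proof of (a).* Let $R_c=(1-c)^{-1}\ln\sum_j(x_j/n)^c$ be the Rényi entropy, extended by continuity to $c=1$. It is nonincreasing in $c$ and is at least $-\ln(x_1/n)$. For each $c$, the dispersion $D_c$ is a strictly decreasing function of $R_c$.

Take $\Lambda_0=\sqrt\sigma\,[I_r,0]'$. The nonzero eigenvalues $\lambda_j$ of $M$ are within a factor $e^{5n\sqrt\sigma}$ of one another, and so are the numbers $\lambda_j/(1+\lambda_j)$. Hence $R_c\ge\ln r-0.1/r$ at $\Theta$ for every $c$.

Now propose $\widetilde\Theta=\operatorname{diag}(0,1,\dots,1)$. The matrix $\Sigma^{-1/2}X\Sigma^{-1/2}$ has largest eigenvalue 1. It has at most $r$ other nonzero eigenvalues, each at most $\lambda_2(X)\le\lambda_1(M)\le\sqrt\sigma$. At $c_0=8/(r\ln(1/\sigma))$, since $r\ge2$,
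$$\sum_j(x_j/n)^{c_0}\le1+re^{-4/r}\le r-0.7.$$
So for every $c\ge c_0$, this proposal has $R_c\le(\ln r-0.7/r)/(1-c_0)<\ln r-0.1/r$. □

*Proof of (b) when $g\ge\sqrt n$ or $n$ is bounded.* Let the columns of $\Lambda_0$ be the all-ones vector $\mathbf 1$ and the first $r-1$ coordinate vectors. The matrix $N_\pi(\Lambda_0\Lambda_0')$ has largest eigenvalue at least $n-(r-1)/2$. Its $r$ nonzero eigenvalues are at least $n^{-C}$, and a Gram determinant shows that their product is $2^{1-r}(d+1)$.

Since $n/(d+1)\le r$, after perturbation we have $x_1^*\ge n-r$ and $x_2^*\cdots x_r^*\ge4^{-r}$. Therefore
$$F_c^*\ge(n^c-cr)+(r-1-cr\ln4)\ge n^c+(r-1)(1-5c).$$

The off-diagonal parts of $\Sigma$ and $\mathbf 1\mathbf 1'$ differ by at most $\xi=4n^2\sigma$ in norm. Setting every $X_{ii}=1+\xi$ thus gives an admissible proposal with $x_2\le2\xi\le\sqrt\sigma$. Choose $c$ so that $\sigma^{c/4}=(r-1)/(n-1)$. Then $c\le1/10$ and
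$$F_c\le n^c+(n-1)\sigma^{c/2}=n^c+(r-1)\sigma^{c/4}<F_c^*,$$
because $\sigma^{c/4}<e^{-10c}\le1-5c$. Finally,
$$c\ln(1/\sigma)\le8\ln(1+d/r)\le8(d/g)\ln(1+g/r),$$
and $d/g\le C$ in the present case. □

*Proof of (b) when $g<\sqrt n$ and $n$ is large.* We glue together many six-variable, three-factor models that each have two solutions. That such models exist was observed by Wilson and Worcester (1939).

Choose $h\equiv3\pmod6$ with $d_0-7\le h\le d_0-2$, and call $h$ of the variables hubs. By Kirkman (1847), there is a family of triples of hubs that contains each pair exactly once. Give each triple three further variables, called leaves. There remain $n_1=n-\binom{h+1}2\ge2d_0-1>d-h$ spare variables.

Let $\omega=\sigma^{1/C_1}$, where the absolute constant $C_1$ is fixed below. Define the $3\times3$ matrices $T=I-(1-\omega)\mathbf 1\mathbf 1'/3$ and $R=(T^2+T)^{1/2}$. Build $M_0$ and $X_0$ by summing over triples the respective blocks
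$$\begin{bmatrix}T&R\\R&T+I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}T+I&R\\R&T\end{bmatrix},$$
with hubs listed first. Both blocks are positive semidefinite of rank 3. On the spare variables, let $X_0$ be $\mathbf 1\mathbf 1'+I$, and let $M_0$ be $\mathbf 1\mathbf 1'$ plus a coordinate projection of rank $n_1-(d-h)-1$.

Then $M_0$ has rank $r$, $\lambda_r(M_0)\ge n^{-C}$, and $X_0-M_0$ is diagonal with entries at most $n/2$. Choose $\Lambda_0$ with $n\Lambda_0\Lambda_0'=M_0$. Its entries lie in $[-1,1]$ because the diagonal of $M_0$ is at most $n$. Multiplying $\Sigma$ by $n$, we have $\|\Sigma-M_0-nI\|_F\le\sqrt\sigma$, and Lemma 2 applies with $\kappa=n^C$.

We claim that $X_0$ survives the perturbation without gaining rank. Its non-hub block is at least $\omega I$, and its Schur complement on the hubs is zero. Let $\phi$ list the $\binom h2$ off-diagonal entries of that Schur complement. Regard $\phi$ as a function of the $\binom h2$ leaf diagonal entries $z$ and of the off-diagonal entries of the whole matrix.

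At $X_0$, the derivative of the Schur complement with respect to one leaf entry is $vv'$, where $v$ is the corresponding row of
$$T^{-1}R=\sqrt2I+a\mathbf 1\mathbf 1',\qquad\sqrt2+3a=\sqrt{1+1/\omega}.$$
Each pair of hubs lies in just one triple. So the Jacobian $A=\partial\phi/\partial z$ at $X_0$ is block diagonal, with blocks $a(a+\sqrt2)\mathbf 1\mathbf 1'-\sqrt2aI$. Since $a\ge1$, we have $\|A^{-1}\|\le1$.

Within distance $\omega/2$ of $X_0$, the first two derivatives of the Schur complement are bounded by $Q=(n/\omega)^C$. Fix $C_1$ so that $Q\le\sigma^{-1/8}$. With the off-diagonal entries set to those of $\Sigma$, the map $z\mapsto z-A^{-1}\phi(z)$ is a contraction of the ball of radius $2Q\sqrt\sigma$ about the original $z$ into itself. At its fixed point, choose the hub diagonal so that the whole Schur complement vanishes. No diagonal entry has moved by more than 1. The resulting $X$ therefore comes from an admissible proposal, and its rank is $n-h\le r+8g$.

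By interlacing, $X$ has at least $\binom h2/3\ge n/4$ eigenvalues that are at most $2\omega$. The corresponding $x_j$ are at most $\sqrt\omega$, and at least $n/5$ of them are nonzero. Choose $c$ so that $(c/2)\ln(1/\omega)=100g/n$. Then
$$F_c\le r+8g+2cn\ln n-\tfrac n5(1-\omega^{c/2})\le r-2g+2cn\ln n.$$
Meanwhile $F_c^*\ge r-Ccn\ln n$. Since $cn\ln n=200C_1g\ln n/\ln(1/\sigma)$, we obtain $F_c<F_c^*$. Hence $c_\pi\le Cg/(n\ln(1/\sigma))$, and $g/n\le\ln(1+g/r)$ finishes the proof. □

### Exponentially small tuning constants (Theorem 7)

*Proof.* We combine repeated squaring, as in Example 13 of Jeronimo, Perrucci and Tsigaridas (2013), with the use of Schur complements to free off-diagonal entries, as in Tunçel, Vavasis and Xu (2022).

*The population.* Let $h$ be large and $a=2^{-\lfloor\tau/3\rfloor}$. Begin with pairs of variables numbered $0,\dots,h$, with covariance $-1$ within each pair. A positive definite block of $X$ on pair $i$ corresponds to an inverse
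$$V_i=\begin{bmatrix}p_i&q_i\\q_i&s_i\end{bmatrix},\qquad p_is_i=q_i+q_i^2,\quad p_i,q_i,s_i>0.$$
Let $V$ be the direct sum of the $V_i$, and consider the $2h+2$ equations
$$\begin{gathered}p_i=1\ \ (1\le i\le h),\qquad s_i-3q_i-q_{i+1}=-2\ \ (1\le i<h),\qquad s_h-3q_h=-1,\\a^2(p_0-s_0)=0,\qquad a^2q_0-q_1=a^2-1.\end{gathered}\tag{3}$$
Each has the form $u'Vw=\gamma$, with $u$ and $w$ supported on the pairs that appear in it. On a given pair, use $(1,0),(1,0)$ for $p$; $(0,1),(-3,1)$ for $s-3q$; $(1,0),(0,\pm1)$ for $\pm q$; and $(1,1),(1,-1)$ for $p-s$. On pair 0, multiply both vectors by $a$.

For each equation add two hubs, whose covariances with the pairs are $u$ and $w$ and whose covariance with each other is $\gamma$. Whenever two hubs from different equations touch a common pair, give them covariance 100, and add a slack variable that has covariance 1 with each of them. All other covariances are zero, and all variances equal a large absolute integer.

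At most three equations involve any pair, so $n\le18(h+1)$. Every row has boundedly many nonzero off-diagonal entries, all bounded and at least one of modulus 1 or more. So $\Sigma$ is diagonally dominant, and Lemma 2 applies with $\kappa=n$ for large $h$. The matrix $a^{-2}\Sigma$ has integer entries of modulus at most $2^\tau$.

*The minimum-rank solution.* On each pair the hub covariances span $\mathbb R^2$, and each slack has a nonzero hub covariance. Hence $X\succeq0$ forces the block diagonal non-hub part $N$ of $X$ to be positive definite. Let $r$ be its order. Then $X$ has rank at least $r$, with equality exactly when its Schur complement on the hubs vanishes. Equality requires (3).

Put $t_i=q_i-1$. The first line of (3) says that $t_{i+1}=t_i^2$ for $1\le i<h$ and that $t_h^2=0$. So (3) has a single solution, in which every $q_i=1$ and $p_0=s_0=\sqrt2$.

The remaining off-diagonal conditions determine the slacks. For hubs with vectors $u$ and $w$, the slack's diagonal entry must be $1/(100-u'Vw)$, which is positive because $|u'Vw|\le40$. The hub diagonal is then determined as well. All these diagonal entries are bounded by an absolute constant, so the proposal is admissible once the common variance is large enough. It is the unique minimum-rank solution. There $N\succeq I/C$, so $x_r^*\ge n^{-C}$ and $F_c^*\ge r-Ccn\ln n$.

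*A better proposal.* Take $p_i=1$ and $t_i=a^{2^{i-1}}$ for $i\ge1$, together with $q_0=1+1/a$ and $p_0=s_0$. Every equation in (3) holds except $s_h-3q_h=-1$, whose left side is too large by $a^{2^h}$. Choose the slacks as before, noting that $|u'Vw|\le40$ still holds.

Let $\Gamma$ hold the covariances between non-hubs and hubs, and put $Z=[I,N^{-1}\Gamma]$. Let $b$ be the difference of the coordinate vectors of the two hubs of the violated equation. Then
$$X=Z'NZ+a^{2^h}bb'$$
is positive semidefinite, has rank at most $r+1$, and agrees with $\Sigma$ off the diagonal. Since $aV_0$ is bounded, $N$ and $Z$ have bounded entries, with boundedly many nonzero in each row and column. So $\|N\|,\|Z\|\le C$, and this proposal is also admissible.

Because $\|V_0\|\ge1/a$, the least eigenvalue of $N$ is at most $a$. Thus $\lambda_r(X)\le Ca$ and $\lambda_{r+1}(X)\le2a^{2^h}$. For either criterion, Lemma 2 gives $x_r\le a^{1/2}$ and $x_{r+1}\le a^{2^{h-1}}$.

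Choose $c$ so that $y=c\ln(1/a)$ equals $2^{-h/2}$. Then
$$F_c-F_c^*\le\frac{Cyn\ln n}{\tau}-\frac y4+\exp\big(-2^{h/2-1}\big),$$
which is negative when $h$ is large and $\tau\ge Cn\ln n$. This value of $c$ is not exact, and it satisfies $c\le C2^{-h/2}/\tau\le2^{-n/40}/\tau$. □
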